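\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\ED}{\mathop{\mathbb{E}}\limits_{(\x,y)\sim\mathcal{D}}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{A Short Proof of Prediction Concentration for Noisy Quantum Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise can erase the dependence of a quantum kernel model on its input. Wang, Qi, Wang, Liu, and Dong quantified this effect for global depolarization by bounding the expected distance between the trained hypothesis and a constant. Their proof combines Rademacher complexity with matrix perturbation estimates. In this paper, we prove their theorem in a few lines by adding up the linear equations that define the trained hypothesis. The argument uses no probability and gives a stronger conclusion: with $n$ training examples, regularization parameter $\lambda$, and total depolarization rate $p$, the distance is at most $n(1-p)/\lambda$ for every sample and every input. The constant in this bound is optimal. We also recover their results for balanced labels and for finitely many measurement shots.
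\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

A quantum kernel method evaluates overlaps of data-dependent states on a quantum device and passes them to a classical learning algorithm \cite{Havlicek,Schuld}. Training is a convex problem, and for suitable tasks the resulting models can outperform classical ones \cite{Huang,Liu}. On a noisy device, however, the overlaps drift towards a common value as the circuit becomes deeper.

Wang, Qi, Wang, Liu, and Dong \cite{WQWLD} showed that under global depolarization the predictions drift in the same way. Their main theorem bounds the expected distance between the optimal noisy hypothesis $\tilde h$ and the constant hypothesis $\bar h$ learned on a completely depolarized device. Both hypotheses are given by explicit formulas, which suggests a question: \textit{Can they be compared directly, without a generalization bound?} We show that they can, and that the comparison rests on one identity.

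\subsection{Related work}

The proof in \cite{WQWLD}, which is the only one we know of, splits the expected distance into an empirical part and a generalization gap, as in \cite{Huang}. The gap is controlled by a Rademacher bound, a union bound over the norm of the weight vector, and Talagrand's contraction lemma. That norm is then estimated by expanding a difference of quadratic forms and applying a perturbation lemma for matrix inverses. Our proof needs none of these steps.

Comparing two kernel hypotheses input by input is a classical idea. Cortes, Mohri, and Talwalkar \cite{Cortes} did so for ridge regression, using the dual coefficients and the resolvent identity. Their work is the closest to ours in method, and our norm estimate for the dual coefficients is the standard one from such arguments. Ridge stability bounds for quantum kernels appear in \cite{Lee,Park}. In the present problem, bounding each factor of the resolvent identity by its norm loses a factor $1+n/(D\lambda)$, where $D$ is the dimension of the state space. This does not give the theorem of \cite{WQWLD} when $n\gg D\lambda$. The supremum-norm stability theorem of \cite{Christmann} assumes a Lipschitz loss and a lower bound on the regularization parameter. Our identity is also akin to kernel centering, which eliminates an intercept \cite{Heyraud} and turns global depolarization into a rescaling \cite{Xu}.

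Noise-induced concentration of the kernel values themselves was established in \cite{Thanasilp}. Prediction error under depolarization and shot noise was studied in \cite{WDLT,Beigi}. In particular, Beigi \cite{Beigi} used the matrix Hoeffding inequality to obtain a generalization bound from order $n\log n$ shots per kernel entry. We borrow this device for one refinement of our finite-shot bound.

\subsection{Our Contributions}

Our main contribution is an elementary proof of the main theorem of \cite{WQWLD}. We expand the constant $\bar h$ in the dual coefficients of $\tilde h$. The multipliers in this expansion are averages of numbers in the range of the noisy kernel, and that range is an interval of length $1-p$. The bound $n(1-p)/\lambda$ follows at once.

This bound is no larger than the first of the three terms in \cite{WQWLD}. It holds at every input and has no failure probability. With Hoeffding's inequality added, the same argument gives the finite-shot theorem of \cite{WQWLD}.

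Section~\ref{preliminary} fixes the model and Section~\ref{main} states the results. Section~\ref{examples} tests their sharpness, and Section~\ref{conclusion} sums up. The proofs are in the appendices. The main theorem of \cite{WQWLD} requires only Appendices~\ref{proofmain} and~\ref{proofcor}.

\section{\label{preliminary}Preliminaries and Framework}

We use the model and notation of \cite{WQWLD}. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $l_1$- and $l_2$-norms. For matrices, $\|\cdot\|_2$ is the spectral norm. We write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^{\rm T}$.

\subsection{Kernel methods}

Let $\mathcal D$ be a distribution on $\mathcal X\times[-1,1]$, let $S=\{(\x_i,y_i)\}_{i=1}^n\subset\mathcal X\times[-1,1]$ be a training sample, and put $Y=(y_1,\dots,y_n)^{\rm T}$. A feature map $\Phi$ defines a kernel $\mathcal K(\x,\x')=\langle\Phi(\x),\Phi(\x')\rangle$ and a positive semi-definite Gram matrix $K_{ij}=\mathcal K(\x_i,\x_j)$.

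For $\lambda>0$, ridge regression minimizes $\sum_i[\langle\boldsymbol\omega,\Phi(\x_i)\rangle-y_i]^2+\lambda\langle\boldsymbol\omega,\boldsymbol\omega\rangle$. After truncation to the range of the labels, its output is
\begin{equation}\label{optimalh}
h(\x)=\clip\Bigg(\sum_{j=1}^n\mathcal K(\x,\x_j)\left[(K+\lambda I)^{-1}Y\right]_j\Bigg),
\qquad \clip(a)=\min\{1,\max\{-1,a\}\}.
\end{equation}
The entries of $(K+\lambda I)^{-1}Y$ are called the dual coefficients.

\subsection{Quantum kernel methods}

An $L$-layer circuit $U_E(\x)$ on $N$ qubits prepares $|\varphi(\x)\rangle=U_E(\x)|0\rangle^{\otimes N}$ in a space of dimension $D=2^N$. The feature vector is $\rho(\x)=|\varphi(\x)\rangle\langle\varphi(\x)|$, so that
\begin{equation}
\mathcal K(\x,\x')={\rm Tr}[\rho(\x)\rho(\x')]=|\langle\varphi(\x)|\varphi(\x')\rangle|^2\in[0,1].
\end{equation}
This is the probability of the all-zero outcome when $U_E^\dagger(\x')U_E(\x)|0\rangle^{\otimes N}$ is measured. In \cite{WQWLD} the labels are expectation values of an observable of norm at most one. We need only $|y_i|\le1$.

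\subsection{Noisy quantum kernels}

Each of the $2L$ layers is followed by the channel $\rho\mapsto(1-\tilde p)\rho+\tilde pI/D$. Since unitaries fix $I/D$, the probability of the all-zero outcome becomes
\begin{equation}\label{noisyk}
\widetilde{\mathcal K}(\x,\x')=(1-p)\,\mathcal K(\x,\x')+\frac pD,
\qquad p=1-(1-\tilde p)^{2L}.
\end{equation}
The matrix $\widetilde K=(1-p)K+\frac pDJ$ is positive semi-definite. The noisy hypothesis $\tilde h$ is Eq.~(\ref{optimalh}) with $\widetilde{\mathcal K}$ in place of $\mathcal K$.

At $p=1$ the kernel is the constant $1/D$. As $J\mathbf 1=n\mathbf 1$, Eq.~(\ref{optimalh}) then gives the constant hypothesis
\begin{equation}\label{worsth}
\bar h=\frac1{D\lambda+n}\sum_{i=1}^ny_i\in[-1,1].
\end{equation}

With $m$ shots, each kernel value is replaced by the mean $\widehat{\mathcal K}(\x,\x')$ of $m$ Bernoulli variables with expectation $\widetilde{\mathcal K}(\x,\x')$. Training uses one estimate for each pair $i\le j$, which gives a symmetric matrix $\widehat K$. Prediction at $\x$ uses $n$ further estimates. Given the inputs, all shots are independent. When $\widehat K+\lambda I$ is positive definite, Eq.~(\ref{optimalh}) with $\widehat{\mathcal K}$ in place of $\mathcal K$ defines the hypothesis $\hat h$.

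\section{\label{main}Main Results}

We begin with depolarization alone and then add shot noise.

\begin{theorem}\label{mainth}
For every $\lambda>0$, every $p\in[0,1]$, every sample $S$ of size $n$, and every input $\x\in\mathcal X$,
\begin{equation}\label{mainb}
\big|\tilde h(\x)-\bar h\big|\le\frac n\lambda(1-p).
\end{equation}
\end{theorem}

Thus, for $0<\tilde p<1$, all predictions lie within $\epsilon$ of $\bar h$ as soon as $L\ge\log_{(1-\tilde p)^{-2}}\frac n{\lambda\epsilon}$. For $n=N^b$ and $n=q^N$ these are the depth thresholds found in \cite{WQWLD}, up to an additive term independent of $N$.

The proof of Theorem~\ref{mainth} turns on the identity
\begin{equation}\label{identity}
\bar h=\sum_{j=1}^nc_j\alpha_j,
\qquad
c_j=\frac{D\lambda\cdot\frac1D+\sum_{i=1}^n\widetilde K_{ij}}{D\lambda+n},
\end{equation}
where $\alpha_1,\dots,\alpha_n$ are the dual coefficients of $\tilde h$. Each $c_j$ is a weighted average of $1/D$ and noisy kernel values, so it lies within $1-p$ of every noisy kernel value. Appendix~\ref{proofmain} contains the complete argument.

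To state the results of \cite{WQWLD}, put
\begin{equation}
z=\frac n\lambda(1-p)\left(1+\frac1D\right),
\qquad
f(z)=\frac{z+8\sqrt{z/\lambda}}{1-z}.
\end{equation}
The argument of $f$ must be less than $1$. This condition is implicit in \cite{WQWLD}, where Eq.~(22) requires it. It cannot be dropped from the statements there, because $f(z)\to-\infty$ as $z$ decreases to $1$. Theorem~\ref{mainth} has no such restriction.

\begin{corollary}\label{maincor}
{\em (Theorem III.1 and Corollary III.4 of Ref.~\cite{WQWLD})}
Let $z<1$ and $0<\delta<1$. For every sample $S$ of size $n$, and hence with probability one for an i.i.d.\ sample,
\begin{equation}\label{oldb}
\ED\big|\tilde h(\x)-\bar h\big|
\le f(z)+\frac{8\sqrt{Dn}}{D\lambda+n}+6\sqrt{\frac{\log\frac4\delta}{2n}}
\end{equation}
and
\begin{equation}\label{oldb1}
\ED\big|\tilde h(\x)-\bar h\big|
\le f(z)+\frac{8\sqrt{2D\log\frac4\delta}}{D\lambda+n}+6\sqrt{\frac{\log\frac8\delta}{2n}}.
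\end{equation}
\end{corollary}

In \cite{WQWLD} both inequalities are asserted with probability at least $1-\delta$, and Eq.~(\ref{oldb1}) assumes balanced labels. That assumption is unnecessary, and the last two terms of each inequality can be deleted.

We next allow finitely many shots. For $0<\delta<1$, put
\begin{equation}\label{deft}
t=\sqrt{\frac{\log\frac{4n^2}\delta}{2m}},
\qquad\text{so that}\qquad 2e^{-2mt^2}=\frac\delta{2n^2}.
\end{equation}
The shots used for prediction can be treated in two ways. They can be averaged together with the test input, or they can be drawn in advance as a jointly measurable random function of $\x$ and counted in the failure probability. The following results hold under either convention.

\begin{theorem}\label{shotth}
Let $s$ be either $nt$ or $2\sqrt n\,t$, and suppose that $s<\lambda$. For every sample $S$ of size $n$, with probability at least $1-\delta$ over the shots, $\widehat K+\lambda I$ is positive definite and
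\begin{equation}\label{shotb}
\ED\big|\hat h(\x)-\bar h\big|\le\frac{n(1-p)+s+\sqrt n\,t}{\lambda-s}.
\end{equation}
\end{theorem}

The choice $s=nt$ uses only the scalar Hoeffding inequality, and it suffices for the finite-shot theorem of \cite{WQWLD}.

\begin{corollary}\label{shotcor}
{\em (Theorem III.5 of Ref.~\cite{WQWLD})}
Suppose that $\hat z=z+nt/\lambda<1$. With probability at least $1-\delta$,
\begin{equation}\label{oldb2}
\ED\big|\hat h(\x)-\bar h\big|
\le f(\hat z)+\frac{8\sqrt{Dn}}{D\lambda+n}+6\sqrt{\frac{\log\frac8\delta}{2n}}.
\end{equation}
\end{corollary}

The failure probability in \cite{WQWLD} has an additional term $ne^{-\lambda^2m/4n}$, which is not needed here. The choice $s=2\sqrt n\,t$ shows further that the shot terms in Eq.~(\ref{shotb}) tend to zero when $m\gg n\lambda^{-2}\log(4n^2/\delta)$. The shot term in Eq.~(\ref{oldb2}) requires $n$ times as many shots.

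\section{\label{examples}Explicit Examples}

Two examples that can be solved in closed form show that Theorem~\ref{mainth} is sharp. Write $u=n(1-p)/\lambda$.

First, let $\mathcal D$ be concentrated on one input $\x_0$ with label $1$. Then $\widetilde K=kJ$ with $k=1-p+p/D$, and
\begin{equation}
\tilde h(\x_0)-\bar h=\frac{nk}{nk+\lambda}-\frac n{D\lambda+n}\longrightarrow\frac u{1+u}
\qquad(D\to\infty).
\end{equation}
Letting $u\to0$ shows that the bound $u$ cannot be replaced by $Cu$ for any absolute constant $C<1$, even in expectation.

Second, let $\x_+$ and $\x_-$ be encoded in orthogonal states, with labels $+1$ and $-1$, and let each make up half of the sample. Then $JY=0$ and $KY=\frac n2Y$, so
\begin{equation}
\bar h=0,\qquad\tilde h(\x_\pm)=\pm\frac u{2+u}.
\end{equation}
In every dimension $D\ge2$, these predictions concentrate exactly when $u\to0$. Their signs remain correct for all $p<1$, so concentration is a statement about the values of $\tilde h$ and need not affect its sign.

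We also evaluate the bounds at the parameters of the experiment in \cite{WQWLD}, namely $N=10$, $n=500$, $\lambda=0.5$, and $\tilde p=0.1$. The second term of Eq.~(\ref{oldb}) is about $5.66$, which exceeds the trivial bound $2$ at every depth. The right-hand side of Eq.~(\ref{oldb1}) stays above $0.69$. Equation~(\ref{mainb}) gives $1000\times0.81^L$, which is about $0.22$ at $L=40$ and $0.003$ at $L=60$.

\section{\label{conclusion}Conclusion}

Prediction concentration under global depolarization follows from summing the equations of ridge regression. The proof uses three facts: the labels are bounded, the noisy Gram matrix is positive semi-definite, and the noisy kernel takes its values in a short interval containing $1/D$. It therefore applies unchanged to any noise model with these properties, with the length of the interval in place of $1-p$.

\appendix

\section{\label{lemmas}Technical Lemmas}

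The two standard inequalities below are used only for shot noise, in Appendix~\ref{proofshot}. The second is needed only for the refinement $s=2\sqrt n\,t$.

\begin{lemma}\label{hoeffding}
{\em (Hoeffding's inequality, Ref.~\cite{Hoeffding})}
Let $Z$ be a finite sum of independent centered random variables, the $k$-th of which takes values in an interval of length $\ell_k$. Let $v=\sum_k\ell_k^2>0$. Then $\mathbb Ee^{\theta Z}\le e^{\theta^2v/8}$ for all real $\theta$, and $\mathbb P(|Z|\ge r)\le2e^{-2r^2/v}$ for all $r>0$.
\end{lemma}

\begin{lemma}\label{matrixhoeffding}
{\em (Matrix Hoeffding, from Corollary 4.2 of Ref.~\cite{Mackey})}
Let $X_k$ be finitely many independent centered Hermitian $n\times n$ random matrices. Suppose that $X_k^2\preceq A_k^2$ for fixed Hermitian matrices $A_k$, and let $\sigma^2=\|\sum_kA_k^2\|_2>0$. Then $\mathbb P(\|\sum_kX_k\|_2\ge r)\le2ne^{-r^2/(2\sigma^2)}$ for all $r>0$.
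\end{lemma}

\section{\label{proofmain}Proof of Theorem~\ref{mainth}}

\begin{proof}
Let $\alpha=(\widetilde K+\lambda I)^{-1}Y$. Since $\widetilde K$ is positive semi-definite and $|y_i|\le1$,
\begin{equation*}
\|\alpha\|_1\le\sqrt n\,\|\alpha\|_2\le\frac{\sqrt n}\lambda\|Y\|_2\le\frac n\lambda.
\end{equation*}
Add the $n$ equations $y_i=\lambda\alpha_i+\sum_j\widetilde K_{ij}\alpha_j$ and divide by $D\lambda+n$. This gives Eq.~(\ref{identity}):
\begin{equation*}
\bar h=\sum_{j=1}^nc_j\alpha_j,
\qquad
c_j=\frac{D\lambda\cdot\frac1D+\sum_{i=1}^n\widetilde K_{ij}}{D\lambda+n}.
\end{equation*}
The interval $[\frac pD,\frac pD+1-p]$ contains every value of $\widetilde{\mathcal K}$ by Eq.~(\ref{noisyk}), and it contains $\frac1D=\frac pD+\frac{1-p}D$. Hence it contains the weighted averages $c_j$. Clipping cannot increase the distance to $\bar h\in[-1,1]$, so
\begin{equation*}
\big|\tilde h(\x)-\bar h\big|
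\le\Bigg|\sum_{j=1}^n\Big[\widetilde{\mathcal K}(\x,\x_j)-c_j\Big]\alpha_j\Bigg|
\le(1-p)\|\alpha\|_1\le\frac n\lambda(1-p).\qedhere
\end{equation*}
\end{proof}

\section{\label{proofcor}Proof of Corollary~\ref{maincor}}

\begin{proof}
By Theorem~\ref{mainth}, the expectation is at most $\frac n\lambda(1-p)\le z\le f(z)$. The other terms in Eqs.~(\ref{oldb}) and~(\ref{oldb1}) are positive.
\end{proof}

\section{\label{proofshot}Proof of Theorem~\ref{shotth}}

\begin{proof}
Fix $S$ and let $\Delta=\widehat K-\widetilde K$. We first show that $\|\Delta\|_2\le s$ with probability at least $1-\delta/2$.

For $s=nt$, Lemma~\ref{hoeffding} and Eq.~(\ref{deft}) give $\mathbb P(|\Delta_{ij}|\ge t)\le\delta/(2n^2)$. A union bound and $\|\Delta\|_2\le n\max_{i,j}|\Delta_{ij}|$ prove the claim.

For $s=2\sqrt n\,t$ we argue as in \cite{Beigi}. For $i\le j$, let $E^{(ij)}$ have entry $1$ in positions $(i,j)$ and $(j,i)$ and entry $0$ elsewhere. A shot with outcome $V$ for this pair contributes $(V-\widetilde K_{ij})E^{(ij)}/m$ to $\Delta$, and $|V-\widetilde K_{ij}|\le1$. Since $\sum_{i\le j}(E^{(ij)})^2=nI$, Lemma~\ref{matrixhoeffding} applies with $\sigma^2=n/m$. It gives $\mathbb P(\|\Delta\|_2\ge s)\le2ne^{-2mt^2}\le\delta/2$.

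Now condition on training shots for which $\|\Delta\|_2\le s$. Then $\widehat K+\lambda I\succeq(\lambda-s)I$ is positive definite, and $\hat\alpha=(\widehat K+\lambda I)^{-1}Y$ satisfies
\begin{equation}\label{alphahat}
\|\hat\alpha\|_2\le\frac{\sqrt n}{\lambda-s}.
\end{equation}
We may assume $\hat\alpha\ne0$, since otherwise $Y=0$ and $\hat h=\bar h=0$. Adding the rows of $Y=(\widetilde K+\lambda I)\hat\alpha+\Delta\hat\alpha$ gives
\begin{equation*}
\bar h=\sum_{j=1}^nc_j\hat\alpha_j+\frac{\mathbf 1^{\rm T}\Delta\hat\alpha}{D\lambda+n},
\end{equation*}
with the same $c_j$ as in Eq.~(\ref{identity}). Put $Z(\x)=\sum_j[\widehat{\mathcal K}(\x,\x_j)-\widetilde{\mathcal K}(\x,\x_j)]\hat\alpha_j$. Arguing as in Appendix~\ref{proofmain}, and using $|\mathbf 1^{\rm T}\Delta\hat\alpha|\le\sqrt n\,s\|\hat\alpha\|_2$, we obtain
\begin{equation}\label{pointwise}
\big|\hat h(\x)-\bar h\big|\le\left[(1-p)\sqrt n+\frac s{\sqrt n}\right]\|\hat\alpha\|_2+|Z(\x)|.
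\end{equation}

It remains to bound $W=\mathbb E_{(\x,y)\sim\mathcal D}|Z(\x)|$. For each fixed $\x$, Lemma~\ref{hoeffding} applies to $Z(\x)$ with $v=\|\hat\alpha\|_2^2/m$. Under either convention for the prediction shots, Jensen's inequality and Fubini's theorem give, for $\theta>0$,
\begin{equation*}
\mathbb Ee^{\theta W}\le\mathbb Ee^{\theta|Z(\x)|}
\le\mathbb E\left[e^{\theta Z(\x)}+e^{-\theta Z(\x)}\right]
\le2e^{\theta^2\|\hat\alpha\|_2^2/(8m)},
\end{equation*}
where $\mathbb E$ averages over both $\x$ and the prediction shots. Markov's inequality with $\theta=4mt/\|\hat\alpha\|_2$ yields
\begin{equation*}
\mathbb P\big(W\ge t\|\hat\alpha\|_2\big)\le2e^{-2mt^2}\le\frac\delta2.
\end{equation*}
Thus, with total probability at least $1-\delta$, Eqs.~(\ref{alphahat}) and~(\ref{pointwise}) give
\begin{equation*}
\ED\big|\hat h(\x)-\bar h\big|
\le\left[(1-p)\sqrt n+\frac s{\sqrt n}+t\right]\frac{\sqrt n}{\lambda-s},
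\end{equation*}
which is Eq.~(\ref{shotb}).
\end{proof}

\section{Proof of Corollary~\ref{shotcor}}

\begin{proof}
Take $s=nt$ in Theorem~\ref{shotth}, which is allowed because $s/\lambda\le\hat z<1$. Let $F=\hat z/(1-\hat z)\le f(\hat z)$. We have
\begin{equation*}
n(1-p)+s\le\lambda\hat z,\qquad
\sqrt n\,t\le\frac{\lambda\hat z}{\sqrt n},\qquad
\lambda-s\ge\lambda(1-\hat z),
\end{equation*}
so the right-hand side of Eq.~(\ref{shotb}) is at most $F+F/\sqrt n$. The left-hand side is also at most $2$. Considering the cases $F\le2$ and $F>2$ separately, we conclude that with probability at least $1-\delta$,
\begin{equation*}
\ED\big|\hat h(\x)-\bar h\big|\le F+\frac2{\sqrt n}
\le f(\hat z)+6\sqrt{\frac{\log\frac8\delta}{2n}}.
\end{equation*}
This implies Eq.~(\ref{oldb2}). It holds for every fixed $S$, and therefore also for an i.i.d.\ sample.
\end{proof}

\end{document}
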